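# Local-Recoding k-Anonymity within a Factor 3 + ε in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide $n$ records with $d$ numeric attributes into groups of at least $k$ so that the largest perimeter of a group's bounding rectangle is minimized. Du, Xia, Tao, Zhang and Zhu gave a $6d$-approximation, and every published ratio that we know of grows linearly with $d$. We give a deterministic $(3+\varepsilon)$-approximation that runs in near-linear time for every fixed $d$ and $\varepsilon>0$, with $k$ part of the input. For $d=2$ we obtain ratio $2+\varepsilon$ in polynomial time for every fixed $\varepsilon$, and show that the constant 2 is optimal unless P = NP.

## 1 Introduction

Deleting names from a table does not protect the people in it, since a few ordinary attributes, the *quasi-identifiers*, often single out a row. A table is *$k$-anonymous* if every published combination of quasi-identifiers occurs at least $k$ times. *Local recoding* achieves this by grouping the records and publishing only the range of each attribute within each group. Table 1 gives an example.

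| Age | Weight | Published age | Published weight | Diagnosis |
|---|---|---|---|---|
| 24 | 60 | [24, 27] | [60, 64] | asthma |
| 27 | 64 | [24, 27] | [60, 64] | flu |
| 50 | 80 | [50, 56] | [80, 81] | ulcer |
| 56 | 81 | [50, 56] | [80, 81] | diabetes |

*Table 1. Four records and a 2-anonymous local recoding.*

Wide ranges carry little information. Du et al. [7] therefore proposed minimizing the largest perimeter of a group's bounding rectangle. Their NNG algorithm has ratio $6d$ and takes $O(dn^2)$ time. They also stated that ratios below $5/4$ are NP-hard to achieve.

The $r$-gather algorithm of Aggarwal et al. [1] can be used to lower the ratio to $2d$ (see Section 6). A bound on the radius of a group cannot remove the factor $d$, however. The origin together with the points $\pm e_1,\dots,\pm e_d$ has radius 1, while its side lengths sum to $2d$.

We show that the ratio need not grow with the dimension.

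- **Every fixed dimension.** Our main result is a $(3+\varepsilon)$-approximation. For $b$-bit coordinates and arbitrary $k$, it takes time $f(d,\varepsilon)\cdot n\cdot(b+\log n)^{O(1)}$.
- **The plane.** For $d=2$ we give a $(2+\varepsilon)$-approximation that takes time $n^{O(1/\varepsilon^2)}b^{O(1)}$.
- **A matching bound for the plane.** For every fixed $d\ge2$ and $k\ge3$, ratios below 2 are NP-hard to achieve.

The function $f$ is doubly exponential in a polynomial of $d$. Thus our main algorithm, unlike NNG, is not polynomial when $d$ is part of the input, and we make no claim of practical efficiency.

Section 2 sets up the problem and Section 3 proves the lower bound. Sections 4 and 5 give the two algorithms. Section 6 discusses earlier work and open questions.

## 2 Problem Definition

The input is a set $S$ of $n\ge k$ records, each located at a point of $\{0,\dots,2^b-1\}^d$. Rational data can be scaled to this form. Several records may share a location. Disjointness of clusters always refers to records, so the rectangles of disjoint clusters may overlap.

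**Definition 1 (Size).** For a nonempty $C\subseteq S$, the *size* $PR(C)$ is the sum of the $d$ side lengths of the minimum bounding rectangle (MBR) of $C$.

The perimeter, or total edge length, of the MBR is a fixed multiple of $PR(C)$, so the two give the same approximation ratios.

**Definition 2 ($k$-Anonymous Partition [7]).** A *$k$-AP* is a partition of $S$ into sets of at least $k$ records. Its *MAXSIZE* is the largest size of a part.

**Problem 1 (OPT-$k$-AP [7]).** Find a $k$-AP of minimum MAXSIZE. We denote this minimum, which is an integer, by OPT.

All distances are $\ell_1$ distances, and $\operatorname{dist}(A,B)$ is the least distance between a record of $A$ and a record of $B$.

**Lemma 1.** $PR$ is monotone under inclusion. Any two records of $C$ are at distance at most $PR(C)$. Moreover, $PR(A\cup B)\le PR(A)+PR(B)+\operatorname{dist}(A,B)$.

*Proof.* The first two claims are immediate. For the third, take closest records $p\in A$ and $q\in B$. In coordinate $i$, the extent of $A\cup B$ is at most the extent of $A$, plus that of $B$, plus $|p_i-q_i|$. Sum over $i$. ∎

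**Definition 3 (Packing).** Let $\lambda$ be a positive integer. A *$\lambda$-cluster* is a set $C$ of at least $k$ records with $PR(C)\le\lambda$. A *$\lambda$-packing* is a family of disjoint $\lambda$-clusters. It is *reduced* if their MBRs are distinct.

Merging clusters with equal MBRs makes any $\lambda$-packing reduced without changing the records it covers. Both of our algorithms finish with the following step.

**Lemma 2.** Suppose $S$ is covered by a $\lambda$-packing, whose members we call *hosts*, together with further $\lambda$-clusters, called *guests*. Given a matching of the guests to distinct hosts, each at distance at most $\rho$ from its guest, we obtain a $k$-AP with MAXSIZE at most $2\lambda+\rho$.

*Proof.* Each record outside the hosts picks a guest containing it and joins that guest's host. Every resulting part contains a host, so it has at least $k$ records. It lies in the union of that host and at most one guest, so Lemma 1 bounds its size. ∎

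**Definition 4 (Test).** A *$c$-test* takes an instance and a positive integer $\lambda$. It either fails or returns a $k$-AP with MAXSIZE at most $c\lambda$. It may fail only if $\mathrm{OPT}>\lambda$.

**Lemma 3.** Let $1\le c\le3$ and $0<\varepsilon\le1$. A $(c+\varepsilon)$-approximation can be computed with $O(b+\log d)$ calls to a $c$-test, each on $n$ records and with $\lambda=\lceil4d/\varepsilon\rceil+d$.

*Proof.* We have $\mathrm{OPT}=0$ exactly when every occupied location holds at least $k$ records. Sorting handles this case, so assume $1\le\mathrm{OPT}\le d2^b$.

Let $m=\lceil4d/\varepsilon\rceil$. For an integer $L\ge1$, move every record $p$ to $\lfloor mp/L\rfloor$, rounding each coordinate, and run the test. The new size of any set $C$ differs from $(m/L)PR(C)$ by at most $d$. Hence the test succeeds whenever $L\ge\mathrm{OPT}$. Any partition it returns has, in the original coordinates, MAXSIZE at most
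$$\frac Lm(c\lambda+d)=L\Big(c+\frac{(c+1)d}{m}\Big)\le(c+\varepsilon)L .$$

Start with $L_0=0$ and $L_1=d2^b$. Bisect while maintaining that $\mathrm{OPT}>L_0$ and that the test succeeded at $L_1$. When $L_1=L_0+1$, we have $L_1\le\mathrm{OPT}$. ∎

## 3 Hardness of the Problem

**Theorem 1.** For every fixed $d\ge2$ and $k\ge3$, deciding whether $\mathrm{OPT}\le1$ is NP-hard. Hence no polynomial-time algorithm has ratio below 2 unless P = NP.

The reduction draws the known reduction to graph balancing [3, 8] on a grid, using alternating wires like those in [6].

*Proof.* It suffices to take $d=2$. We use two published results.

- Satisfiability is NP-complete for formulas with a planar variable–clause graph, two or three literals per clause, and three occurrences of each variable, two of one sign and one of the other [5].
- A planar graph of maximum degree at most 4 can be drawn in polynomial time on a grid of polynomial size, with edges drawn as lattice paths that meet only at common endpoints [15].

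Given such a formula, split each variable vertex into two literal vertices joined by a *variable edge*. Each literal is joined to its clauses by *occurrence edges*. The graph has maximum degree 3. It is still planar, because the split vertices had degree 3.

Draw the graph on the grid and scale by 4, so that every edge has an odd number of interior lattice points. Give each vertex a *pendant*, which is an adjacent lattice point in a direction unused by its edges. Place records as follows:

- $k-1$ at each literal;
- $s-1$ at each clause with $s$ literals;
- $k$ at each pendant;
- $1,k-1,1,\dots,k-1,1$ along the interior of each variable edge;
- $k-1,1,k-1,\dots,1,k-1$ along the interior of each occurrence edge.

Two occupied points are at distance 1 only if they are consecutive on an edge, or are a vertex and its pendant.

Suppose the formula has a satisfying assignment. Direct each variable edge toward its false literal. Direct each occurrence edge toward its literal if that literal is true, and toward its clause otherwise. On each edge, complete the interior point next to the head to a cluster of $k$ records, using records of the head. Pair up the other interior points consecutively.

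A false literal supplies $k-1$ records, a true literal at most $2\le k-1$, and a clause at most $s-1$, so every vertex has enough. The records left at a vertex join its pendant. Thus $\mathrm{OPT}\le1$.

Conversely, take a $k$-AP with MAXSIZE at most 1. Each part occupies one point or two adjacent points. Call a unit segment *active* if some part has records at both of its ends. Every interior point has fewer than $k$ records, so it lies on an active segment. An active segment between two interior points uses all $k$ of their records, so no other active segment touches them. Since each edge has an odd number of interior points, one of its two end segments is active.

For each variable edge, choose an active end segment and declare the literal there false. This segment uses all $k-1$ records of the literal, so no other segment at a false literal is active. At a clause with $s$ literals, at most $s-1$ segments are active. Hence one of its occurrence edges is active at the literal end, and that literal is true. ∎

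## 4 The Host-and-Guest Algorithm

**Theorem 2.** For all $d$, $k$ and $0<\varepsilon\le1$, OPT-$k$-AP has a deterministic $(3+\varepsilon)$-approximation with running time $f(d,\varepsilon)\cdot n\cdot(b+\log n)^{O(1)}$, where $f(d,\varepsilon)=\exp\big((2d/\varepsilon)^{O(d^3)}\big)$.

By Lemma 3 it suffices to give a 3-test, which we call **Host-and-Guest (HG)**. It solves the problem exactly inside large blocks and keeps some of the clusters as hosts. This may deprive nearby records of the partners they need, so the clusters containing those records are kept as guests.

Each guest must then receive its own host. A suitable choice of hosts achieves this fractionally, up to a tiny overload. The overload is passed on to hosts created later.

### 4.1 Description

**Parameters.** Put
$$K=(3\lambda+1)^{2d},\qquad \eta=(4K)^{-(d+2)},\qquad W=(2t+1)\lambda,\qquad \sigma=2(d+1)W,$$
where $t\ge3$ is the least integer for which
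$$(1+\eta)^{t-2}>K\sigma^d. \tag{1}$$
Such a $t$ exists because the right side is polynomial in $t$. All these numbers depend only on $d$ and $\lambda$.

A *$\lambda$-box* is a possibly degenerate rectangle with integer corners whose side lengths sum to at most $\lambda$. At most $K$ such boxes meet a given $\lambda$-box, since each of their $2d$ endpoints has at most $3\lambda+1$ possible values.

**Blocks.** There are $d+1$ phases. In phase $j\in\{1,\dots,d+1\}$, the lattice $\mathbb Z^d$ is partitioned into the *blocks*
$$\prod_{i=1}^d\big[\sigma z_i+2Wj,\ \sigma(z_i+1)+2Wj\big),\qquad z\in\mathbb Z^d .$$
A block contains at most $K\sigma^d$ $\lambda$-boxes.

The *depth* of a point in a block $Q$ is its distance to $\mathbb Z^d\setminus Q$. The depth of a cluster is the least depth of its records. The *level* and *weight* of a cluster $C$ in $Q$ are
$$\ell(C)=\Big\lfloor\frac{\operatorname{depth}(C)}{2\lambda}\Big\rfloor,\qquad w(C)=(1+\eta)^{\ell(C)} .$$
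The weight of a family is the sum of the weights of its members.

**Boundaries.** Two $\lambda$-clusters are *near* if their distance is at most $\lambda$. By Lemma 1, the depths of near clusters differ by at most $2\lambda$, so their levels differ by at most 1.

Let $\mathcal P$ be a $\lambda$-packing in $Q$, and let $\mathcal M\subseteq\mathcal P$. The *boundary* $\partial\mathcal M$ consists of the clusters of $\mathcal P\setminus\mathcal M$ that are near some member of $\mathcal M$. We call $\mathcal M$ *admissible* if it contains every cluster of $\mathcal P$ of level at least $t$ and no cluster of level at most 1.

> **Algorithm HG**
>
> **Input:** $S$, $k$, $\lambda$.
> **Return:** a $k$-AP with MAXSIZE at most $3\lambda$, or failure.
>
> 1. Set $U=S$ (the unused records) and $D=S$ (the records awaiting cover).
> 2. For $j=1,\dots,d+1$:
>    - (a) For each block $Q$ of phase $j$, let $D_Q$ be the records of $D$ with depth greater than $\lambda$ in $Q$. If $D_Q\ne\emptyset$, find a reduced $\lambda$-packing $\mathcal P_Q$ that covers $D_Q$ and uses only records of $U$ lying in $Q$. If there is none, **fail**.
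>    - (b) For each such packing, choose an admissible $\mathcal M_Q\subseteq\mathcal P_Q$ minimizing $w(\partial\mathcal M_Q)$. Make the members of $\mathcal M_Q$ hosts and the members of $\partial\mathcal M_Q$ guests, all of *generation* $j$.
>    - (c) Delete from $U$ the records of the new hosts. Delete from $D$ every record within distance $\lambda$ of a new host.
> 3. Scan the guests one by one. If a guest is disjoint from all current hosts, turn it into a host of generation $d+2$.
> 4. Match the remaining guests to distinct near hosts, and apply Lemma 2 with $\rho=\lambda$.

*Figure 1. The HG algorithm. The records of a guest stay in $U$, so later hosts may use them.*

### 4.2 Analysis

**Lemma 4.** Every lattice point has depth greater than $W$ in some block of some phase.

*Proof.* A point has depth at most $W$ in its block of phase $j$ exactly when one of its coordinates is congruent modulo $\sigma$ to an integer in $[2Wj-W,\,2Wj+W)$. These $d+1$ intervals are disjoint modulo $\sigma$. Each coordinate therefore rules out at most one of the $d+1$ phases. ∎

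**Lemma 5.** If $\mathrm{OPT}\le\lambda$, Step 2 does not fail. Whenever Step 2 does not fail, the hosts after Step 3 form a $\lambda$-packing, and the hosts and guests together cover $S$.

*Proof.* At the start of each phase, every record of $D$ is at distance greater than $\lambda$ from all hosts. Suppose $\mathrm{OPT}\le\lambda$, and let $C$ be a part of an optimal $k$-AP that contains a record $p\in D_Q$. All of $C$ is within distance $\lambda$ of $p$. Hence $C$ lies in $Q$ and meets no host, so $C\subseteq U$. These parts, after merging those with equal MBRs, form a valid choice of $\mathcal P_Q$.

Now assume that Step 2 does not fail. Two hosts of one phase belong to the same packing or to different blocks, so they are disjoint. Hosts of different phases are disjoint by the update of $U$. Step 3 preserves disjointness.

Every record $p$ eventually leaves $D$. Indeed, consider the block given by Lemma 4. If $p$ is still in $D$ in that phase, it lies in a cluster of $\mathcal P_Q$ of depth greater than $W-\lambda=2t\lambda$. This cluster has level at least $t$ and becomes a host, so $p$ is deleted.

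Finally, consider the phase in which $p$ leaves $D$. Then $p$ is within distance $\lambda$ of a host $T\in\mathcal M_Q$ for some block $Q$. Since $T$ has depth at least $4\lambda$, we have $p\in D_Q$. The cluster of $\mathcal P_Q$ containing $p$ is $T$ or is near $T$, so it becomes a host or a guest. ∎

It remains to show that the matching in Step 4 exists. We use the weighted form of Hall's theorem, which follows from max-flow min-cut. If a bipartite graph with positive vertex weights satisfies $w(Y)\le w(N(Y))$ for every set $Y$ of left vertices, then each left vertex can distribute its whole weight among its neighbors so that no right vertex receives more than its own weight.

**Lemma 6.** For each processed block $Q$, every guest in $\partial\mathcal M_Q$ can distribute one unit among near hosts in $\mathcal M_Q$ so that each host receives at most $1+\eta$ in total.

*Proof.* Write $\mathcal M=\mathcal M_Q$. Since $\mathcal P_Q$ is reduced, it has at most $K\sigma^d$ members. The family of all its clusters of level at least 2 is admissible, and the boundary of that family has weight at most $(1+\eta)K\sigma^d$. By minimality and (1),
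$$w(\partial\mathcal M)<(1+\eta)^{t-1}.$$
Thus every member of $\partial\mathcal M$ has level at most $t-2$.

Let $\mathcal Y\subseteq\partial\mathcal M$, and let $\mathcal X$ be the members of $\mathcal M$ near some member of $\mathcal Y$. They have level at most $t-1$, so $\mathcal M\setminus\mathcal X$ is admissible. No member of $\mathcal Y$ is near a member of $\mathcal M\setminus\mathcal X$, and therefore
$$\partial(\mathcal M\setminus\mathcal X)\subseteq(\partial\mathcal M\setminus\mathcal Y)\cup\mathcal X .$$
Minimality now gives $w(\mathcal Y)\le w(\mathcal X)$.

By the weighted Hall theorem there are numbers $g(B,T)\ge0$, indexed by near pairs $B\in\partial\mathcal M$ and $T\in\mathcal M$, such that $\sum_Tg(B,T)=w(B)$ and $\sum_Bg(B,T)\le w(T)$. Let $B$ send $g(B,T)/w(B)$ to $T$. Near pairs satisfy $w(T)\le(1+\eta)w(B)$, so $T$ receives at most $1+\eta$. ∎

A load of $1+\eta$ does not yet give a matching. The next lemma removes the excess.

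**Lemma 7.** For every set $\mathcal Y$ of guests remaining after Step 3, at least $(1+\eta)|\mathcal Y|$ hosts are near some member of $\mathcal Y$.

*Proof.* Let $B$ be a remaining guest of generation $j$. Its records were in $U$ at the start of phase $j$, and all clusters of that phase are disjoint. Hence $B$ is disjoint from every host of generation at most $j$. Since Step 3 did not turn $B$ into a host, it shares a record with a host $h(B)$ of generation greater than $j$.

Put $\theta_j=(4K)^j\eta$ for $1\le j\le d+2$, so that $4\eta\le\theta_j\le\theta_{d+2}=1$. Each remaining guest $B$ of generation $j$ distributes one unit among near hosts. It sends $\theta_j$ to $h(B)$, and it sends the other $1-\theta_j$ in the proportions given by Lemma 6.

Consider a host $T$ of generation $j$. From guests of its own generation it receives at most $(1-\theta_j)(1+\eta)$. This also holds for $j=d+2$, where there are no such guests.

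Everything else that $T$ receives comes from earlier guests that share a record with it. Guests of one generation have distinct MBRs, so at most $K$ of them meet $T$. Their total contribution is at most
$$K\sum_{i<j}\theta_i\le\frac{K}{4K-1}\,\theta_j\le\frac{\theta_j}{3}.$$
Altogether $T$ receives at most
$$(1-\theta_j)(1+\eta)+\frac{\theta_j}3\le1+\eta-\frac{2\theta_j}{3}\le1-\eta .$$
The members of $\mathcal Y$ send $|\mathcal Y|$ units, so they are near at least $|\mathcal Y|/(1-\eta)\ge(1+\eta)|\mathcal Y|$ hosts. ∎

*Proof of Theorem 2.* By Lemma 7 and Hall's theorem, the matching in Step 4 exists. By Lemmas 2 and 5, HG is a 3-test, and Lemma 3 gives the ratio. We now bound the running time.

*Step 2.* Each phase has at most $n$ occupied blocks, which we find by sorting. For a block $Q$, enumerate all families of $\lambda$-boxes in $Q$ that cover $D_Q$. There are at most $2^{K\sigma^d}$ of them. For each family, test whether every box can be given $k$ records of $U$ lying in it, with no record used twice. Records at one location are interchangeable, so this is a flow problem with $O(K\sigma^d)$ nodes.

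If a family passes, add each unassigned record of $D_Q$ to a box containing it, and merge clusters with equal MBRs. The result is a valid $\mathcal P_Q$. Conversely, if a valid $\mathcal P_Q$ exists, the family of its MBRs passes. Step 2(b) examines at most $2^{K\sigma^d}$ subfamilies. Step 2(c) inspects a bounded number of locations per host.

*Steps 3 and 4.* The clusters of each phase are disjoint, so their cardinalities sum to at most $(d+1)n$ over all phases. This bounds the work in Step 3. Clusters of one phase have distinct MBRs, so each cluster is near at most $(d+1)(5\lambda+1)^{2d}$ others. We build the guest–host graph by dictionary lookups.

Suppose a matching leaves a guest unmatched, and explore alternating paths from that guest. By Lemma 7, the number of guests reached grows by a factor of at least $1+\eta$ at every step until a free host is found. Thus there is an augmenting path of length $O(\eta^{-1}\log(2dn))$. Each round of the Hopcroft–Karp algorithm [13] takes linear time and increases the length of a shortest augmenting path. Hence $O(\eta^{-1}\log(2dn))$ rounds suffice.

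*The function $f$.* In Lemma 3 we have $5d\le\lambda\le6d/\varepsilon$, so $1/\eta=\lambda^{O(d^2)}$. Since $(1+\eta)^{1/\eta}\ge2$, condition (1) holds for some $t=\lambda^{O(d^2)}$. Therefore $K\sigma^d=\lambda^{O(d^3)}$, which gives the stated bound. ∎

## 5 The Strip-and-Glue Algorithm

**Theorem 3.** For $d=2$, all $k$ and $0<\varepsilon\le1$, OPT-$k$-AP has a deterministic $(2+\varepsilon)$-approximation with running time $n^{O(1/\varepsilon^2)}b^{O(1)}$.

We give a 2-test called **Strip-and-Glue (SG)**. For $j\in\mathbb Z$, *strip* $j$ is the region $2\lambda j\le y<2\lambda(j+1)$. *Band* $j$ is the wider region $2\lambda j-\lambda\le y<2\lambda(j+1)+\lambda$. Distinct bands of the same parity are disjoint.

> **Algorithm SG**
>
> **Input:** planar $S$, $k$, $\lambda$.
> **Return:** a $k$-AP with MAXSIZE at most $2\lambda$, or failure.
>
> 1. For each occupied strip $j$, find a $\lambda$-packing inside band $j$ that covers the records of strip $j$. If there is none, **fail**.
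> 2. Let $\mathcal A$ be the union of these packings over even $j$, and $\mathcal B$ their union over odd $j$.
> 3. Combine $\mathcal A$ and $\mathcal B$ by Lemma 9.

*Figure 2. The SG algorithm.*

**Lemma 8.** Step 1 can be carried out in time $n^{O(\lambda^2)}b^{O(1)}$.

*Proof.* Sweep the occupied columns of the band from left to right. A state consists of the current column $x$ and the number of unused records at each band location in columns $x,\dots,x+\lambda$. This window has $4\lambda(\lambda+1)$ locations, so there are $n^{O(\lambda^2)}$ states. We start at the first occupied column with all records unused. There are two kinds of move:

- Remove a $\lambda$-cluster of unused records from the window. Such a cluster is specified by its counts at the locations.
- If column $x$ has no unused record of the strip, advance to the next occupied column, or finish if there is none. Locations enter the window with all their records unused.

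Every finishing sequence of moves yields a packing that covers the strip. Conversely, every such packing yields a finishing sequence, by removing each cluster when the sweep is at its leftmost column. The task is therefore reachability in a graph of size $n^{O(\lambda^2)}$. ∎

The next lemma holds in every dimension.

**Lemma 9.** Given two $\lambda$-packings $\mathcal A$ and $\mathcal B$ that together cover $S$, one can find in polynomial time a $k$-AP with MAXSIZE at most $2\lambda$.

*Proof.* Form the bipartite graph $G$ on the disjoint union of $\mathcal A$ and $\mathcal B$, joining two clusters if they share a record. Let $\mathcal A_0$ be the members of $\mathcal A$ that contain a record not covered by $\mathcal B$. Define $\mathcal B_0$ symmetrically.

Compute a smallest vertex set $Z$ that meets every path from $\mathcal A_0$ to $\mathcal B_0$, with endpoints allowed in $Z$. By Menger's theorem there are $|Z|$ vertex-disjoint such paths, and maximum flow finds them. Each path contains exactly one vertex of $Z$, and each vertex of $Z$ lies on one path.

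Call a vertex of $G-Z$ *left* if it is reachable from $\mathcal A_0\setminus Z$ in $G-Z$, and *right* otherwise. All of $\mathcal A_0\setminus Z$ is left, and all of $\mathcal B_0\setminus Z$ is right. Take as hosts the left members of $\mathcal A$ and the right members of $\mathcal B$. Take $Z$ as the guests. No edge joins a left vertex to a right vertex, so the hosts are disjoint.

Consider a record that lies in no guest. If only $\mathcal A$ covers it, its cluster is in $\mathcal A_0\setminus Z$ and is a host. The case where only $\mathcal B$ covers it is symmetric. Otherwise it lies in two adjacent clusters, which are both left or both right, and one of them is a host. So the hosts and guests cover $S$.

Orient the disjoint paths from $\mathcal A_0$ to $\mathcal B_0$. A guest in $\mathcal B$ has a predecessor on its path. This predecessor belongs to $\mathcal A$ and is left, so it is a host. A guest in $\mathcal A$ has a successor on its path. This successor belongs to $\mathcal B$ and is connected to $\mathcal B_0$ in $G-Z$, so it is right and is a host.

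Since the paths are disjoint, this matches the guests to distinct hosts at distance 0. Apply Lemma 2 with $\rho=0$. ∎

*Proof of Theorem 3.* If $\mathrm{OPT}\le\lambda$, the parts of an optimal $k$-AP that have a record in strip $j$ lie in band $j$. Hence Step 1 does not fail. Whenever Step 1 succeeds, $\mathcal A$ and $\mathcal B$ are $\lambda$-packings that together cover $S$. By Lemma 9, SG is a 2-test. Lemmas 3 and 8, with $\lambda=O(1/\varepsilon)$, complete the proof. ∎

## 6 Related Work and Conclusions

The closest work is that of Du et al. [7], who introduced the problem and gave the ratio $6d$. We also recall a ratio of $2d+1$, in time $n^{O(d)}$, from a longer presentation of their work, but have no published reference for it. The guarantees in [2, 10, 14] concern total information loss and do not give a comparable bound for the largest group. The objective in [6] is the largest number of records in a group.

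With radius in place of perimeter, the problem is $r$-gather, for which Aggarwal et al. [1] gave a 2-approximation based on flows. In the $\ell_\infty$ metric their method finds groups of radius at most OPT, and hence of size at most $2d\cdot\mathrm{OPT}$. This is the best ratio in terms of $d$ that we can derive from published algorithms. Faster algorithms, and planar hardness bounds for Euclidean versions of $r$-gather, appear in [9, 11, 16].

Several of our tools are standard. Solving blocks or strips exactly goes back to Hochbaum and Maass [12], and $d+1$ diagonally shifted grids are used by Chan [4]. Deriving Hall's condition from a minimal choice is familiar from crown decompositions. In the usual shifting argument, the loss at block boundaries is averaged over the whole solution, which a min-max objective does not allow. Our contribution is the treatment of those boundaries in Lemmas 6, 7 and 9.

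Assuming P ≠ NP, the infimum of the ratios achievable in polynomial time is now exactly 2 in the plane, and lies between 2 and 3 for every fixed $d\ge3$. We have not closed the latter gap. It is also open whether a constant ratio can be achieved with running time only singly exponential in $d$.
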